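\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\Q}{\mathfrak{Q}}
\newcommand{\Lang}{\mathfrak{F}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\PS}{\mathsf{PSpace}}
\newcommand{\ET}{\mathsf{ExpTime}}
\newcommand{\K}{\mathsf{C}}
\newcommand{\Taut}{\mathrm{TAUT}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\Key}{\mathit{Key}}
\newcommand{\Body}{\mathit{Body}}
\newcommand{\Enc}{\mathit{Enc}}
\newcommand{\Dec}{\mathit{Dec}}
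\newcommand{\Cl}{\mathit{Cl}}

\title{No Effective Language Captures the Homomorphism-Closed Queries in P or in NP, Unless a Complete Disjoint NP Pair Exists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existential rules with terminating chase express exactly the decidable homomorphism-closed queries, whereas no language with semi-decidable syntax and decidable query answering does. We ask whether this obstacle remains when only queries of low complexity are wanted. Call a language effective for a complexity class if its syntax is semi-decidable and a single algorithm answers each of its queries with data complexity in that class. Over any schema with a predicate of arity at least two, we show that an effective language for exactly the homomorphism-closed queries in $\PT$ yields a complete disjoint $\NP$ pair, and that one for those in $\NP$ yields an optimal propositional proof system. Under the conjecture that there is no complete disjoint $\NP$ pair, neither language exists. Removing the assumption would prove $\PT\neq\NP$ in the first case and $\NP\neq\coNP$ in the second.
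\end{abstract}

\section{Introduction}

A Boolean query can be identified with the set of databases on which it holds. Classes of queries can then be specified without any syntax, by a closure property together with a resource bound. For ontology-mediated querying, the relevant closure property is preservation under homomorphisms, which all queries given by Datalog or (disjunctive) existential rules enjoy. A language that \emph{captures} such a class expresses all of its members and nothing else.

Several classes of homomorphism-closed queries are captured by languages with a decidable syntax. The first-order ones are the unions of conjunctive queries \cite{Rossman}, the second-order ones have a syntactic normal form \cite{BFKR}, and the recursively enumerable ones are those expressed by existential rules \cite{RT15}. Bourgaux, Carral, Kr\"otzsch, Rudolph, and Thomazo \cite{BCKRT} found an exception. They capture the \emph{decidable} homomorphism-closed queries with chase-terminating rule sets, and then prove that no language with semi-decidable syntax and decidable query answering captures this class.

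The query that escapes a given language in their proof is obtained by diagonalisation, and no bound on its complexity is available. A user who cares only about feasible queries might therefore lose nothing. This raises the following question:

\smallskip
\noindent\emph{Do the homomorphism-closed queries in $\PT$, or those in $\NP$, have a language with semi-decidable syntax and an evaluation algorithm of matching data complexity?}
\smallskip

\noindent We call such a language \emph{effective}. Earlier negative results concern particular candidates. Datalog misses homomorphism-closed queries that are definable in least fixed-point logic \cite{DK}, and it still misses homomorphism-closed queries in $\PT$ when it may use a linear order invariantly \cite{RT16}. Such results leave room for a better candidate. We exclude all candidates at once, under a conjecture from proof complexity:

\smallskip
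\noindent\emph{If there is no complete disjoint $\NP$ pair, then neither the homomorphism-closed graph queries in $\PT$ nor those in $\NP$ are captured by an effective language.}
\smallskip

\noindent The existence of complete pairs was raised by Razborov \cite{Razborov}. It is conjectured to fail \cite{Pudlak}, and it fails relative to an oracle \cite{GSSZ}. For $\NP$, we need only the weaker conjecture that there is no optimal propositional proof system \cite{KP,Pudlak}.

With isomorphisms in place of homomorphisms, the question for $\PT$ is Gurevich's question about a logic for polynomial time \cite{Gurevich}, and the question for $\NP$ is answered positively by Fagin's theorem \cite{Fagin}. Under the conjecture, Fagin's theorem thus has no homomorphism-closed counterpart. The closest earlier link to proof complexity is due to Chen and Flum \cite{CF}, who continue work of Nash, Remmel, and Vianu \cite{NRV}. They show that one specific logic from \cite{Gurevich} can be evaluated in polynomial data complexity if and only if there is a p-optimal proof system. Sadowski \cite{Sadowski} characterises the existence of optimal proof systems by enumerations of the easy sets of tautologies. In our setting, the language is arbitrary, and closure under homomorphisms is the only semantic guarantee from which soundness can be drawn.

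Sections~\ref{sec:p} and~\ref{sec:np} treat $\PT$ and $\NP$ by two different constructions, and Section~\ref{sec:graphs} transfers both to graphs. Section~\ref{sec:converse} gives sufficient conditions for effective languages to exist. They do not match our necessary conditions, but they show that unconditional versions of our results would separate complexity classes.

\section{Preliminaries}

\paragraph*{Databases and Queries}
A \emph{schema} $\Sch$ is a finite set of predicates. A \emph{database} over $\Sch$ is a finite set of facts $\mathtt{p}(a_1,\ldots,a_k)$, where $\mathtt{p}\in\Sch$ has arity $k$ and the $a_i$ are \emph{nulls}. We write $\|\D\|$ for the number of nulls in $\D$. A \emph{homomorphism} from $\D$ to $\E$ is a map on nulls that sends each fact of $\D$ to a fact of $\E$. We write $\D\to\E$ if there is one.

A \emph{query} over $\Sch$ is an isomorphism-closed set $\Q$ of databases over $\Sch$. It is \emph{homomorphism-closed} if $\D\in\Q$ and $\D\to\E$ imply $\E\in\Q$. Machines receive a database as a list of facts in which nulls are named by binary words. For a complexity class $\K$, let $\Hom(\K,\Sch)$ be the set of homomorphism-closed queries over $\Sch$ that are in $\K$.

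\paragraph*{Effective Languages}
Following \cite[Section~6]{BCKRT}, a \emph{query language} over $\Sch$ is a function $\Lang$ that assigns a query over $\Sch$ to each word in some set $L$ of \emph{expressions}.

\begin{definition}\label{def:effective}
Let $\K\in\{\PT,\NP,\PS,\ET\}$. A query language $\Lang$ with expressions $L$ is an \emph{effective language for} $\Hom(\K,\Sch)$ if
\begin{enumerate}
\item $L$ is semi-decidable,
\item $\{\Lang(l)\mid l\in L\}=\Hom(\K,\Sch)$, and
\item there is a Turing machine $U$, nondeterministic if $\K=\NP$ and deterministic otherwise, such that for each $l\in L$ the machine $U(l,\cdot)$ accepts exactly $\Lang(l)$ and halts on all runs within a resource bound of type $\K$.
\end{enumerate}
\end{definition}

The bound in (3) may depend on $l$ in any way. Our negative results therefore also cover the stricter notions in which $L$ must be decidable or the bound must be computable from $l$. We say that $l$ is \emph{confirmed in $s$ steps} if a fixed semi-decision procedure for $L$ accepts $l$ within $s$ steps.

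\paragraph*{Disjoint Pairs and Proof Systems}
A \emph{disjoint $\NP$ pair} $(A,B)$ consists of two disjoint sets in $\NP$. It \emph{reduces} to $(A',B')$ if some polynomial-time function maps $A$ into $A'$ and $B$ into $B'$. A disjoint $\NP$ pair is \emph{complete} if all disjoint $\NP$ pairs reduce to it.

A \emph{proof system} for a set $X$ is a polynomial-time function $\Pi$ on words whose range is $X$ \cite{CR}. A word $\pi$ is called a proof of $\Pi(\pi)$. The system is \emph{optimal} if, for every proof system $\Pi'$ for $X$, there is a function $g$ of polynomially bounded output length with $\Pi(g(\pi))=\Pi'(\pi)$ for all $\pi$. It is \emph{p-optimal} if $g$ can always be chosen to be computable in polynomial time. $\Taut$ denotes the set of propositional tautologies.

\begin{fact}[\cite{Razborov}, see also \cite{KMT}]\label{fact:razborov}
If $\Taut$ has an optimal proof system, then there is a complete disjoint $\NP$ pair.
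\end{fact}

\section{Limitations of Languages for P}\label{sec:p}

In this section, we use the schema $\Sch_1$ with binary predicates $\mathtt{Tr}_0,\mathtt{Tr}_1$ and unary predicates $\mathtt{KInit}$, $\mathtt{KFin}$, $\mathtt{BInit}$, $\mathtt{BFin}$. Our goal is the following result.

\begin{theorem}\label{thm:p}
If $\Hom(\PT,\Sch_1)$ has an effective language, then there is a complete disjoint $\NP$ pair.
\end{theorem}

We first outline the argument. We define databases $\D_{x,y}$ and $\E_{x,z}$ such that $\D_{x,y}\to\E_{x,z}$ for all words $y,z$ of equal length. No homomorphism-closed query can then accept some $\D_{x,y}$ and reject some $\E_{x,z}$, so every expression of the language gives a disjoint pair. To cover a given pair $(A,B)$, we need a query that accepts $\D_{x,y}$ when $y$ witnesses $x\in A$, and rejects $\E_{x,z}$ when $z$ witnesses $x\in B$. The difficulty is to evaluate this query in polynomial time on all other databases. We arrange that, for any database, we can list either all candidates for $y$ or all candidates for $z$.

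\paragraph{Databases as Automata}
We read a database $\G$ over $\Sch_1$ as two nondeterministic finite automata over $\{0,1\}$. Both have the nulls as states and a $b$-transition from $a$ to $a'$ for each fact $\mathtt{Tr}_b(a,a')$. The language $\Key(\G)$ is obtained by taking the initial and final states from $\mathtt{KInit}$ and $\mathtt{KFin}$, and the language $\Body(\G)$ by taking them from $\mathtt{BInit}$ and $\mathtt{BFin}$. Homomorphisms preserve accepting runs, so
\begin{equation}\label{eq:mono}
\G\to\G' \quad\text{implies}\quad \Key(\G)\subseteq\Key(\G')\ \text{ and }\ \Body(\G)\subseteq\Body(\G').
\end{equation}

\paragraph{Fingerprints}
Let $n\geq1$ and let $p$ be the least prime greater than $n^3$, so that $p\leq 2n^3$. For a binary word $u=b_1\cdots b_k$ with $k\leq n$, put
\[ f_u(X)=\textstyle\sum_{i=1}^k b_iX^{i-1}\in\F_p[X]. \]
If $u\neq v$ have the same length, then $f_u$ and $f_v$ agree on fewer than $n$ points. These are the fingerprints of the usual randomised protocol for equality \cite{KN}. We let a word $z$ supply the evaluation points.

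Let $J=\{1,\ldots,n\}\times\F_p$, ordered lexicographically. For $z=z_1\cdots z_n\in\{0,1\}^n$ and $j=(i,s)\in J$, set
\[ \alpha_j(z)=f_{z_1\cdots z_i}(s). \]
A \emph{block word} is a binary word of length $2n|J|$. We view it as a concatenation of blocks $u_jv_j$, one for each $j\in J$, where $u_j,v_j\in\{0,1\}^n$. For $y,z\in\{0,1\}^n$, we define:
\begin{itemize}
\item $w_y$ is the block word with $u_j=v_j=y$ for all $j$;
\item $W_n$ is the set of block words with $u_j\neq v_j$ for all $j$;
\item $K_z$ is the set of block words with $f_{u_j}(\alpha_j(z))=f_{v_j}(\alpha_j(z))$ for all $j$.
\end{itemize}
A nondeterministic automaton for $W_n$ counts positions. In each block, it guesses an index at which the two halves differ and remembers one bit. A deterministic automaton for $K_z$ counts positions, accumulates the value $(f_{u_j}-f_{v_j})(\alpha_j(z))\in\F_p$ while reading block $j$, and requires it to be zero at the end of the block. Both automata can be built in time polynomial in $n$.

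For a binary word $x$, let $\D_{x,y}$ consist of two disjoint paths, marked so that $\Key(\D_{x,y})=\{x\}$ and $\Body(\D_{x,y})=\{w_y\}$. Let $\E_{x,z}$ be the disjoint union of the same path for $x$ and the automaton for $K_z$, so that $\Key(\E_{x,z})=\{x\}$ and $\Body(\E_{x,z})=K_z$. Both databases are computable in time polynomial in $|x|+n$.

\begin{lemma}\label{lem:below}
For all $x$ and all $y,z\in\{0,1\}^n$, we have $\D_{x,y}\to\E_{x,z}$.
\end{lemma}
\begin{proof}
Equal words have equal fingerprints, so $w_y\in K_z$. Map the path for $w_y$ along its accepting run, and map the path for $x$ identically.
\end{proof}

The next lemma is the core of the construction. Its first case uses the cut-and-paste argument for the language of squares. Its second case is an elementary form of list recovery for polynomial codes, cf.\ \cite{ALRS}.

\begin{lemma}\label{lem:list}
Given a database $\G$ over $\Sch_1$ and $n\geq1$ in unary, one can decide in polynomial time whether $\Body(\G)\cap W_n=\emptyset$. Moreover, one can list in polynomial time
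\begin{enumerate}
\item all $y\in\{0,1\}^n$ with $w_y\in\Body(\G)$, if the intersection is empty, and
\item all $z\in\{0,1\}^n$ with $\Body(\G)\subseteq K_z$, if it is not.
\end{enumerate}
\end{lemma}
\begin{proof}
Reachability in the product automaton decides emptiness and, in the non-empty case, produces a word of the intersection.

(1) For each pair $(a,c)$ of nulls that is joined by a run of length $n$, compute the label of one such run. This gives at most $\|\G\|^2$ candidates. We claim that every $y$ with $w_y\in\Body(\G)$ is among them.

Fix an accepting run on $w_y$, and let $a_j$ and $c_j$ be its states at the beginning and in the middle of block $j$. Suppose that, for every $j$, some word $u_j\neq y$ of length $n$ labels a run from $a_j$ to $c_j$. Substituting all these runs gives an accepting run on the word with blocks $u_jy$. That word is in $W_n$, a contradiction. Hence, for some $j$, the word $y$ is the only label of length $n$ from $a_j$ to $c_j$, which proves the claim. It remains to test $w_y\in\Body(\G)$ for each candidate.

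(2) Take a word $w\in\Body(\G)\cap W_n$ with blocks $u_jv_j$, and compute
\[ R_j=\{\alpha\in\F_p\mid f_{u_j}(\alpha)=f_{v_j}(\alpha)\}\qquad(j\in J). \]
Since $u_j\neq v_j$, we have $|R_j|<n$. If $\Body(\G)\subseteq K_z$, then $w\in K_z$, that is, $\alpha_j(z)\in R_j$ for all $j$. Let $Z_0$ contain just the empty word, and for $1\leq i\leq n$ let
\[ Z_i=\{u\in Z_{i-1}\cdot\{0,1\}\mid f_u(s)\in R_{(i,s)}\text{ for all }s\in\F_p\}. \]
By the definition of $\alpha_j$, every $z$ that we must list lies in $Z_n$.

We claim that $|Z_i|<n$ for $i\geq1$. Otherwise, pick $n$ distinct words in $Z_i$. There are at most $\binom n2(n-1)<p$ points at which two of their polynomials agree. At any other point $s$, the polynomials take $n$ distinct values. All of these lie in $R_{(i,s)}$, which is impossible.

The sets $Z_1,\ldots,Z_n$ can thus be computed successively in polynomial time. For each $z\in Z_n$, we test $\Body(\G)\subseteq K_z$. This takes polynomial time because the automaton for $K_z$ is deterministic.
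\end{proof}

\paragraph{From Pairs to Queries}
Let $(A,B)$ be a disjoint $\NP$ pair. By padding, we can choose polynomial-time verifiers for $A$ and $B$ whose witnesses for an input $x$ have the same length $n(x)\geq1$, given by a polynomial in $|x|$. We speak of \emph{$A$-witnesses} and \emph{$B$-witnesses} for $x$.

\begin{lemma}\label{lem:pairquery}
There is a query $\Q\in\Hom(\PT,\Sch_1)$ such that, for all $x$, we have $\D_{x,y}\in\Q$ for each $A$-witness $y$ for $x$, and $\E_{x,z}\notin\Q$ for each $B$-witness $z$ for $x$.
\end{lemma}
\begin{proof}
Let $\Q$ contain all $\G$ with $|\Key(\G)|\geq2$ and no $\G$ with $\Key(\G)=\emptyset$. If $\Key(\G)=\{x\}$, put $n=n(x)$ and let $\G\in\Q$ iff at least one of the following holds:
\begin{enumerate}
\item[(a)] $w_y\in\Body(\G)$ for some $A$-witness $y$ for $x$;
\item[(b)] $\Body(\G)\cap W_n\neq\emptyset$, and $\Body(\G)\not\subseteq K_z$ for every $B$-witness $z$ for $x$.
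\end{enumerate}
If $y$ is an $A$-witness for $x$, then $\D_{x,y}$ satisfies (a). If $z$ is a $B$-witness for $x$, then $\E_{x,z}$ violates (b). It also violates (a), since $x\notin A$.

For closure, let $\G\in\Q$ and $\G\to\G'$. If $|\Key(\G')|\geq2$, then $\G'\in\Q$. Otherwise, \eqref{eq:mono} gives $\Key(\G)=\Key(\G')=\{x\}$ for some $x$. Both (a) and (b) persist when the body language grows, so again $\G'\in\Q$.

To decide $\Q$, first search for a shortest word $x\in\Key(\G)$. If there is one, then $|x|<\|\G\|$, and we can test for a second word by intersecting with an automaton for the complement of $\{x\}$. This leaves the case $\Key(\G)=\{x\}$, where $n$ is polynomial in $\|\G\|$ and we apply Lemma~\ref{lem:list}.

If $\Body(\G)\cap W_n=\emptyset$, then (b) fails, and we decide (a) by running the verifier for $A$ on the listed words $y$. Otherwise, we decide (b) by running the verifier for $B$ on the listed words $z$. If (b) holds, we accept. If it fails, we have found a $B$-witness for $x$. Then $x\notin A$, so (a) fails too and we reject.
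\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:p}]
Let $\Lang$, $L$, and $U$ be as in Definition~\ref{def:effective}. Consider the tuples $(l,x,1^n,1^s)$ such that $n\geq1$ and $l$ is confirmed in $s$ steps. Put such a tuple
\begin{itemize}
\item into $A^*$ if $U$ accepts $(l,\D_{x,y})$ within $s$ steps for some $y\in\{0,1\}^n$, and
\item into $B^*$ if $U$ rejects $(l,\E_{x,z})$ within $s$ steps for some $z\in\{0,1\}^n$.
\end{itemize}
Both sets are in $\NP$. They are disjoint by Lemma~\ref{lem:below}, since $\Lang(l)$ is homomorphism-closed for every $l\in L$.

Given a disjoint $\NP$ pair $(A,B)$, take $\Q$ from Lemma~\ref{lem:pairquery} and fix $l\in L$ with $\Lang(l)=\Q$. Some polynomial $s(|x|)$ bounds both the constant time needed to confirm $l$ and the running time of $U(l,\cdot)$ on all $\D_{x,y}$ and $\E_{x,z}$ with $|y|=|z|=n(x)$. Then $x\mapsto(l,x,1^{n(x)},1^{s(|x|)})$ reduces $(A,B)$ to $(A^*,B^*)$.
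\end{proof}

\section{Limitations of Languages for NP}\label{sec:np}

The preceding proof does not apply to a nondeterministic $U$, since rejection need not have short certificates. A different construction leads to a stronger conclusion. It uses the schema $\Sch_2$ with ternary predicates $\mathtt{Xor},\mathtt{And}$ and a unary predicate $\mathtt{One}$.

\begin{theorem}\label{thm:np}
If $\Hom(\NP,\Sch_2)$ has an effective language, then $\Taut$ has an optimal proof system.
\end{theorem}

Rejection of one fixed database can still be verified by exhaustive search. We use
\[ \T=\{\mathtt{Xor}(a,b,a+b),\ \mathtt{And}(a,b,ab)\mid a,b\in\F_2\}\cup\{\mathtt{One}(1)\}, \]
where $0$ and $1$ are regarded as nulls. If a homomorphism-closed query rejects $\T$, then an accepting run on a database $\C$ proves $\C\not\to\T$. We show that every propositional proof system can be simulated in this way.

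The natural attempt is to encode provable formulas as databases and to close the resulting set under homomorphisms. However, a large database can have a small image, and a machine that is given the image has no time to guess the original. We therefore need an encoding of tautologies whose small images can all be recognised by other means.

\begin{definition}
A \emph{weak solution} of a database $\G$ over $\Sch_2$ is a map $\lambda$ from its nulls to $\F_2$ such that
\begin{itemize}
\item $\lambda(a)=1$ whenever $\mathtt{One}(a)\in\G$,
\item $\lambda(a)+\lambda(b)=\lambda(c)$ whenever $\mathtt{Xor}(a,b,c)\in\G$, and
\item $\lambda(c)=\lambda(c')$ whenever $\mathtt{And}(a,b,c),\mathtt{And}(a,b,c')\in\G$.
\end{itemize}
Let $\Q_0$ be the set of databases without a weak solution.
\end{definition}

These conditions are linear equations, so $\Q_0$ is in $\PT$. If $h$ is a homomorphism from $\G$ to $\G'$ and $\lambda$ is a weak solution of $\G'$, then $\lambda\circ h$ is one of $\G$. Hence $\Q_0$ is homomorphism-closed. The identity map shows that $\T\notin\Q_0$.

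\begin{lemma}\label{lem:incompressible}
From a propositional formula $\varphi$ and a number $N\geq2$ in unary, one can compute in polynomial time a database $\C_{\varphi,N}$ over $\Sch_2$ such that:
\begin{enumerate}
\item if $\varphi\notin\Taut$, then $\C_{\varphi,N}\to\T$;
\item if $\varphi\in\Taut$, $\C_{\varphi,N}\to\G$, and $\|\G\|\leq N$, then $\G\in\Q_0$.
\end{enumerate}
\end{lemma}

The proof combines the pigeonhole principle with a Vandermonde system, an idea that Cai and Sivakumar \cite{CS} used for sparse hard sets.

\begin{proof}
Using one variable per subformula, translate $\varphi$ into a system of quadratic equations over $\F_2$ in variables $x_1,\ldots,x_n$ that is solvable iff $\varphi\notin\Taut$. With the convention $x_0=1$, each equation has the form $\sum_{(i,j)\in I}x_ix_j=0$ for some $I\subseteq\{0,\ldots,n\}^2$. Let $q$ be the least power of two greater than $nN$. The field $\F_q$ can be constructed by exhaustive search in time polynomial in $q$.

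\emph{The database.} For all $0\leq i,j\leq n$ and $t,\alpha\in\F_q$, the database $\C_{\varphi,N}$ has nulls $m_{ij}$, $e^{t,\alpha}$, and $c^{t,\alpha}_{ij}$, together with the fact
\begin{equation}\label{eq:and}
\mathtt{And}(e^{t,\alpha},m_{ij},c^{t,\alpha}_{ij}).
\end{equation}
Reading nulls as unknowns over $\F_2$, we also impose the following equations, for all values of the free indices and all sets $I$ of the quadratic system:
\begin{align}
\textstyle\sum_{\alpha\in\F_q}e^{t,\alpha}&=1,\label{eq:one}\\
c^{t,\alpha}_{00}=e^{t,\alpha},\qquad c^{t,\alpha}_{ij}&=c^{t,\alpha}_{ji},\label{eq:sym}\\
\textstyle\sum_{i=1}^n t^{i-1}c^{t,\alpha}_{ij}&=\alpha\,c^{t,\alpha}_{0j},\label{eq:hash}\\
\textstyle\sum_{(i,j)\in I}c^{t,\alpha}_{ij}&=0.\label{eq:sys}
\end{align}
Here $t^0=1$ for all $t$. Equation \eqref{eq:hash} stands for its $\log_2q$ coordinates with respect to a fixed basis of $\F_q$ over $\F_2$.

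To express the equations by facts, add a null $o$ with $\mathtt{One}(o)$, and write each non-trivial equation as $d_1+\cdots+d_r=0$, using $o$ for the constant $1$. Then add the facts $\mathtt{Xor}(s_{k-1},d_k,s_k)$ for $1\leq k\leq r$, where $s_1,\ldots,s_r$ are fresh nulls and $s_0=s_r$. Values for the $d_k$ extend to values satisfying these facts exactly if they sum to zero. This completes the construction, which takes polynomial time.

\emph{Proof of (1).} Let $a_1,\ldots,a_n$ solve the quadratic system, and put $a_0=1$. Map $m_{ij}$ to $a_ia_j$. Map $e^{t,\alpha}$ to $1$ if $\sum_{i=1}^n a_it^{i-1}=\alpha$, and to $0$ otherwise. Map $c^{t,\alpha}_{ij}$ to the product of these two values. This respects \eqref{eq:and}--\eqref{eq:sys}, and so extends to a homomorphism into $\T$.

\emph{Proof of (2).} Let $h$ be a homomorphism from $\C_{\varphi,N}$ to $\G$, where $\|\G\|\leq N$, and suppose that $\G$ has a weak solution $\lambda$. We show that $\varphi\notin\Taut$. The map $\mu=\lambda\circ h$ satisfies \eqref{eq:one}--\eqref{eq:sys}. By \eqref{eq:one}, we can choose for each $t\in\F_q$ some $\alpha_t$ with $\mu(e^{t,\alpha_t})=1$. Since $q>nN$, there is a set $Y\subseteq\F_q$ of size $n$ such that $h(e^{t,\alpha_t})$ is the same null for all $t\in Y$.

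Fix $i$ and $j$. For $t\in Y$ and $\alpha=\alpha_t$, the $h$-images of the facts \eqref{eq:and} agree in their first two arguments. As $\lambda$ is a weak solution, the value
\[ b_{ij}=\mu(c^{t,\alpha_t}_{ij}) \]
is the same for all $t\in Y$. Put $a_i=b_{i0}$. By \eqref{eq:sym}, we have $a_0=1$ and $b_{0j}=a_j$. For $t\in Y$, equation \eqref{eq:hash} gives
\[ \textstyle\sum_{i=1}^n t^{i-1}a_i=\alpha_t \qquad\text{and}\qquad \sum_{i=1}^n t^{i-1}b_{ij}=\alpha_ta_j\quad(0\leq j\leq n). \]
For each $j$, the polynomial $\sum_{i=1}^n(b_{ij}-a_ia_j)X^{i-1}$ therefore has $n$ distinct roots. Its degree is less than $n$, so it is zero. Thus $b_{ij}=a_ia_j$ for all $0\leq i,j\leq n$. By \eqref{eq:sys}, the values $a_1,\ldots,a_n$ solve the quadratic system.
\end{proof}

For a proof system $\Pi$ for $\Taut$, we now define
\[ \Q_\Pi=\Q_0\cup\{\G\mid \C_{\Pi(\pi),|\pi|+2}\to\G\text{ for some word }\pi\}. \]

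\begin{lemma}\label{lem:proofquery}
We have $\Q_\Pi\in\Hom(\NP,\Sch_2)$ and $\T\notin\Q_\Pi$.
\end{lemma}
\begin{proof}
The query is a union of two homomorphism-closed queries. Suppose that $\G\notin\Q_0$ and $\C_{\Pi(\pi),|\pi|+2}\to\G$. Since $\Pi(\pi)$ is a tautology, Lemma~\ref{lem:incompressible}(2) gives $\|\G\|>|\pi|+2$. This excludes $\G=\T$. It also yields an $\NP$ algorithm: accept if $\G\in\Q_0$, and otherwise guess a word $\pi$ of length less than $\|\G\|$ together with a homomorphism from $\C_{\Pi(\pi),|\pi|+2}$ to $\G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Let $\Lang$, $L$, and $U$ be as in Definition~\ref{def:effective}. Call a tuple $(l,1^s,\varphi,1^N,\rho)$ with $N\geq2$ \emph{valid} if
\begin{itemize}
\item $l$ is confirmed in $s$ steps,
\item a deterministic search through all runs of $U$ on $(l,\T)$ ends within $s$ steps and finds no accepting run, and
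\item $\rho$ is an accepting run of $U$ on $(l,\C_{\varphi,N})$.
\end{itemize}
Validity is decidable in polynomial time. Let $\Pi^*$ map each valid tuple to its formula $\varphi$, and all other words to a fixed tautology. For a valid tuple, the homomorphism-closed query $\Lang(l)$ contains $\C_{\varphi,N}$ but not $\T$. Hence $\C_{\varphi,N}\not\to\T$, and $\varphi\in\Taut$ by Lemma~\ref{lem:incompressible}(1). So $\Pi^*$ outputs only tautologies.

Let $\Pi$ be any proof system for $\Taut$. By Lemma~\ref{lem:proofquery}, there is $l\in L$ with $\Lang(l)=\Q_\Pi$, and some constant $s$ meets the first two conditions. Given $\pi$, put $\varphi=\Pi(\pi)$ and $N=|\pi|+2$. Then $\C_{\varphi,N}\in\Q_\Pi$, so there is an accepting run $\rho$ of length polynomial in $|\pi|$. This gives a $\Pi^*$-proof of $\varphi$ of length polynomial in $|\pi|$. Consequently, $\Pi^*$ has range $\Taut$ and is optimal.
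\end{proof}

\section{Reducing the Schema}\label{sec:graphs}

We now show that the choice of $\Sch_1$ and $\Sch_2$ is immaterial. The encoding by oriented paths is a variant of one familiar from constraint satisfaction \cite{FV}.

\begin{lemma}\label{lem:schema}
Let $\K\in\{\PT,\NP\}$, let $\Sch$ contain a predicate of arity at least two, and let $\Sch'$ have no nullary predicates. If $\Hom(\K,\Sch)$ has an effective language, then so does $\Hom(\K,\Sch')$.
\end{lemma}
\begin{proof}
Fix $\mathtt{e}\in\Sch$ of arity at least two, and call a fact $\mathtt{e}(a,b,\ldots,b)$ an \emph{edge} from $a$ to $b$. Number the argument positions $(\mathtt{p},i)$ of the predicates in $\Sch'$ by $1,\ldots,r$. For position $j$, let $P_j$ be the path whose successive vertices have the \emph{levels}
\[ 0,\ 1,\ \ldots,\ j,\ j+1,\ j,\ j+1,\ \ldots,\ r+2, \]
with each edge directed towards the higher level. Every $P_j$ has $r+4$ edges, and its inner vertices have levels in $\{1,\ldots,r+1\}$.

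For $\D$ over $\Sch'$, construct $\Enc(\D)$ as follows. For each fact $\mathtt{p}(a_1,\ldots,a_k)$, take a fresh null $v$ and, for each $i$, a copy of $P_{(\mathtt{p},i)}$ from $v$ to $a_i$ with fresh inner vertices. For $\G$ over $\Sch$, let $\Dec(\G)$ contain $\mathtt{p}(a_1,\ldots,a_k)$ iff there is a null $v$ such that, for each $i$, some homomorphism from $P_{(\mathtt{p},i)}$ to $\G$ sends the first vertex to $v$ and the last to $a_i$. Both maps are computable in polynomial time and preserve the relation $\to$.

We claim that $\Dec(\Enc(\D))=\D$. The inclusion $\supseteq$ is clear. For the converse, note that the nulls of $\Enc(\D)$ inherit levels from $0$ to $r+2$, and that each edge raises the level by one. Since $P_j$ is connected and spans all levels, a homomorphism from $P_j$ to $\Enc(\D)$ preserves levels. It therefore sends the inner vertices into the interior of a single copy of some $P_{j'}$, and the two ends to the ends of that copy. The paths have equal length, so the map is a bijection. Their level sequences then coincide, and $j=j'$. Hence $v$ can only be the null created for the very fact that is decoded, which proves the claim.

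Given an effective language $\Lang$ for $\Hom(\K,\Sch)$, put $\Lang'(l)=\{\D\mid\Enc(\D)\in\Lang(l)\}$. These queries are homomorphism-closed, and they are evaluated by running $U$ after $\Enc$. For any $\Q\in\Hom(\K,\Sch')$, the query $\{\G\mid\Dec(\G)\in\Q\}$ is in $\Hom(\K,\Sch)$ and thus equals some $\Lang(l)$. By the claim, $\Lang'(l)=\Q$.
\end{proof}

Theorems~\ref{thm:p} and~\ref{thm:np}, Lemma~\ref{lem:schema}, and Fact~\ref{fact:razborov} together give our main result.

\begin{theorem}\label{thm:main}
Let $\Sch$ contain a predicate of arity at least two.
\begin{enumerate}
\item If $\Hom(\PT,\Sch)$ has an effective language, then there is a complete disjoint $\NP$ pair.
\item If $\Hom(\NP,\Sch)$ has an effective language, then $\Taut$ has an optimal proof system, and hence there is a complete disjoint $\NP$ pair.
\end{enumerate}
\end{theorem}

\section{On the Existence of Effective Languages}\label{sec:converse}

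The impossibility result of \cite{BCKRT} is unconditional. The next theorem explains why ours are not.

\begin{theorem}\label{thm:converse}
For every schema $\Sch$, there is an effective language for
\begin{enumerate}
\item $\Hom(\PT,\Sch)$, if $\Taut$ has a p-optimal proof system;
\item $\Hom(\NP,\Sch)$, if the set of true quantified Boolean sentences with prefix $\forall^*\exists^*$ has an optimal proof system;
\item each of $\Hom(\PS,\Sch)$ and $\Hom(\ET,\Sch)$.
\end{enumerate}
\end{theorem}

Non-empty sets in $\PT$ have p-optimal proof systems, and non-empty sets in $\NP$ have optimal ones. The hypothesis of (1) thus follows from $\PT=\NP$, and that of (2) from $\NP=\coNP$. The proof adapts a known device for isomorphism invariance \cite{Gurevich,NRV,CF}: a machine is trusted only up to the input size for which its good behaviour has been certified.

\begin{proof}
Call a database \emph{numbered} if its nulls are $1,\ldots,m$ for some $m\geq0$, and list its facts in lexicographic order. A numbered isomorphic copy of any database can be computed in polynomial time. Let $M$ range over machines with a built-in resource bound of the relevant type that forces them to halt. We call $M$ \emph{$m$-closed} if, for all numbered $\D,\E$ with at most $m$ nulls and $\D\to\E$, acceptance of $\D$ implies acceptance of $\E$.

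In each case below, the expressions form a decidable set. An expression $l$ specifies a machine $M$ and an initial segment of $\mathbb{N}$, whose elements we call \emph{certified}. It is guaranteed that $M$ is $m$-closed for all certified $m$. We set
\[ \Lang(l)=\{\E\mid \D\to\E\text{ for some numbered $\D$ accepted by $M$ with $\|\D\|$ certified}\}. \]
This query is homomorphism-closed. Moreover:
\begin{itemize}
\item[$(*)$] If $\E$ is numbered and $\|\E\|$ is certified, then $\E\in\Lang(l)$ iff $M$ accepts $\E$.
\end{itemize}
For ``if'', take $\D=\E$. For ``only if'', use that $\max(\|\D\|,\|\E\|)$ is certified.

We draw two conclusions. First, it suffices to consider $\|\D\|\leq\|\E\|$ in the definition of $\Lang(l)$. This follows from $(*)$ if $\|\E\|$ is certified, and is automatic otherwise. Second, if $M$ accepts a homomorphism-closed query and all numbers are certified, then $\Lang(l)$ is that query. It remains to define certification so that evaluation is cheap enough, and so that every such $M$ occurs in an expression that certifies all numbers.

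(1) By the Cook--Levin construction, we can compute a formula $\Cl(M,m)$ that is a tautology iff $M$ is $m$-closed, in time polynomial in $m$ for fixed $M$. Let $\Pi$ be p-optimal. An expression is a pair $(M,F)$, where $F$ is a transducer with a polynomial clock. It certifies $m$ if $\Pi(F(1^k))=\Cl(M,k)$ for all $k\leq m$.

On input $\E$, we test whether $\|\E\|$ is certified. If so, we use $(*)$. If not, we have found the least uncertified number $k$, and we try all numbered $\D$ with fewer than $k$ nulls and all maps into $\E$. Since $k$ depends only on the expression, this takes polynomial time for each fixed expression.

If $M$ accepts a homomorphism-closed query, all $\Cl(M,m)$ are tautologies. We can then extend $\Pi$ to a proof system in which a marked copy of $1^m$ proves $\Cl(M,m)$. By p-optimality, some $F$ certifies all numbers.

(2) For nondeterministic $M$, we express $m$-closedness by a $\forall^*\exists^*$ sentence $\Cl(M,m)$. It states that for all $\D$ and $\E$, all homomorphisms between them, and all accepting runs on $\D$, there is an accepting run on $\E$. Let $\Pi$ be an optimal proof system for the true sentences of this form. An expression $(M,c)$ with $c\in\mathbb{N}$ certifies $m$ if $\Cl(M,k)$ has a $\Pi$-proof of length at most $(k+2)^c$ for all $k\leq m$.

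On input $\E$, we guess $\D$ with $\|\D\|\leq\|\E\|$, proofs that certify $\|\D\|$, an accepting run of $M$ on $\D$, and a homomorphism into $\E$. If $M$ accepts a homomorphism-closed query, then the extension argument from (1) and optimality give some $c$ that certifies all numbers.

(3) The expression $M$ certifies $m$ iff $M$ is $m$-closed. Numbered databases with at most $\|\E\|$ nulls have polynomial size. Both certification and membership of $\E$ can therefore be decided by exhaustive search within the respective class.
\end{proof}

The construction in (3) can also be applied to polynomial-time machines $M$. Each resulting query is either decided by $M$ on numbered copies, or is a finite union of conjunctive queries. We obtain a language with decidable syntax and decidable query answering whose queries are exactly $\Hom(\PT,\Sch)$. The requirement in Definition~\ref{def:effective} that one algorithm achieves the data complexity is therefore essential to Theorem~\ref{thm:main}.

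\section{Discussion and Conclusion}

Unless a complete disjoint $\NP$ pair exists, the lack of an effective syntax for homomorphism-closed queries already shows in $\PT$ and in $\NP$, although it disappears at $\PS$ and $\ET$. Since Theorem~\ref{thm:main} makes no assumption on the shape of expressions, it applies in particular to fragments of existential rules. Recall that a rule set $\Sigma$ expresses the query $\{\D\mid\Sigma,\D\models\mathtt{Goal}\}$.

\begin{theorem}\label{thm:rules}
Suppose that there is no complete disjoint $\NP$ pair, and let $\mathtt{ed}$ be a binary predicate. Let $L$ be a semi-decidable class of finite sets of constant-free (disjunctive) existential rules. Assume that one algorithm decides $\Sigma,\D\models\mathtt{Goal}$ for all $\Sigma\in L$ and all $\D$ over $\{\mathtt{ed}\}$, in polynomial time for each fixed $\Sigma$. Then some query in $\Hom(\PT,\{\mathtt{ed}\})$ is expressed by no member of $L$. The same holds for nondeterministic algorithms and $\Hom(\NP,\{\mathtt{ed}\})$.
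\end{theorem}
\begin{proof}
Queries expressed by such rules are homomorphism-closed. If no query were missing, $L$ would give an effective language, contrary to Theorem~\ref{thm:main}.
\end{proof}

By \cite{BCKRT}, the missing query is expressed by rules whose chase terminates on all databases over $\{\mathtt{ed}\}$. Under the conjecture, terminating rules thus reach every tractable homomorphism-closed graph query, while each recognisable fragment with a tractable reasoning procedure omits one.

Two questions remain. First, the necessary conditions of Theorem~\ref{thm:main} and the sufficient conditions of Theorem~\ref{thm:converse} do not coincide. In particular, we do not know whether an effective language for $\Hom(\PT,\{\mathtt{ed}\})$ yields a p-optimal proof system. Second, our arguments do not cover $\coNP$, since both rely on short certificates for acceptance. That case is related to the search for an effective syntax for homomorphism-closed universal second-order queries, which is mentioned in \cite{FLOR}.

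\end{document}
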